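# NarrowBandit: Prototype Selection with Few Comparisons per Target Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many source points each sampled target point must be compared with in order to select $k$ good prototypes from a source set $\mathcal S$. The ProtoBandit algorithm of Roy Chaudhuri, Jawanpuria and Mishra attains ratio $1-1/e-\epsilon$ at a cost independent of the size of the target set, but it compares a sampled target with up to $k$ sources. We show that $\Theta(\sqrt k)$ comparisons per target are necessary and sufficient for the same guarantee. More generally, with $N\ge \mathrm{poly}(|\mathcal S|)$ sampled targets and $b$ comparisons for each, the best approximation ratio is
$$\Theta\Big(\min\Big\{1,\ \frac{k}{|\mathcal S|}+\frac{b\,\min\{b,\log N\}}{k}\Big\}\Big).$$
The impossibility holds for adaptive algorithms and metric dissimilarities. Our algorithm, NarrowBandit, runs greedy search on an approximate inclusion–exclusion formula that is exactly submodular. For the Euclidean distance and for positive semidefinite kernels, in any dimension, the requirement drops exponentially: $O(\log k)$ comparisons per target and $|\mathcal S|\,k^{O(\log\log k)}$ targets suffice for any fixed additive error. For kernels, $\log k$ is the right order when each comparison returns one noisy bit.

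## 1 Introduction

Prototypes are a few items chosen to represent a population. Roy Chaudhuri et al. (2022) showed that they can be selected by sampling the population, so that its size does not matter. One of their motivating examples is a large customer base. In such an application, a similarity comparison may be a question put to a person. People are plentiful, but each will answer only a few questions.

Their algorithm, ProtoBandit, needs many answers from each person. To score a candidate on a sampled target, it first finds the target's distance to the nearest prototype chosen so far. This takes up to $k$ comparisons with the *same* target, and it accounts for one factor of $k$ in their $O(k^3|\mathcal S|)$ bound. The step looks unavoidable, because a target may be close to only one of the prototypes. We ask whether it is.

**Problem setup.** An instance $(\mathcal S,\mathcal T,\mathbf q,d,k)$ consists of $n=|\mathcal S|$ sources, a target set $\mathcal T$ with a distribution $\mathbf q$, a dissimilarity $d:\mathcal T\times\mathcal S\to[0,1]$, and an integer $2\le k\le n$. Put $Z_{ji}=1-d(j,i)$ and
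$$f(\mathcal M)=\mathbb E_{j\sim\mathbf q}\max_{i\in\mathcal M}Z_{ji},\qquad f(\emptyset)=0 .$$
Let $\mathcal M^*$ maximize $f$ over sets of at most $k$ sources. An algorithm outputs such a set $\mathcal M_{ALG}$. Following Roy Chaudhuri et al., we aim for
$$f(\mathcal M_{ALG})\ge(1-1/e-\epsilon)f(\mathcal M^*)-\nu\quad\text{with probability at least }1-\delta. \tag{1}$$
Throughout, $\nu\in(0,1)$, $\delta\in(0,1/2)$, and $\log$ is the natural logarithm.

**The width of a pull.** A *pull of width $b$* draws an independent target $j\sim\mathbf q$ and reveals $Z_{ji}$ for at most $b$ sources $i$ chosen by the algorithm. Pulls are the only access to the targets, and $N$ denotes their number. Our algorithms fix the sources of a pull before seeing any of its answers. Our lower bounds allow them to be chosen adaptively.

**Our contributions.**

1. We show that (1) is attainable with width $O(\sqrt k\log(1/\epsilon))$, and unattainable with width $\sqrt k/20$ however many pulls are made. Above the threshold, the number of pulls needed is $\exp(\Theta(k/b))$, up to polynomial factors (Corollary 8).
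2. We determine the best ratio, up to absolute constants, for every width and every sufficiently large number of pulls (Corollary 9).
3. For the Euclidean distance, which is used in the ProtoBandit experiments, and for kernel similarities, we attain (1) with $\epsilon=0$ and width $O(\nu^{-2}\log k)$ (Theorem 5). This algorithm also uses similarities between sources. It needs only one noisy bit from each comparison with a target, and under such feedback width $\Omega(\log k)$ is necessary for kernels (Theorem 10).

## 2 Related work

**Prototype selection.** SPOTgreedy (Gurumoorthy et al., 2021), BanditPAM (Tiwari et al., 2020) and ProtoBandit all evaluate a target against the whole current solution. Best-of-$K$ bandits (Simchowitz et al., 2016) and sum-max bandits (Pasteris et al., 2024) likewise let a round involve $k$ arms.

**Short ballots and small queries.** For binary similarities, $f$ is the Chamberlin–Courant score of a committee. Halpern et al. (2023) study committee selection when each sampled voter sees only some candidates. In that model, Lindeboom et al. (2026) approach ratio $1-1/e$ by showing each voter more than $k$ candidates. Theirs is the closest earlier setting to ours. Pulyassary and Swamy (2025) bound the number of distance queries per agent, but assume that full rankings are given. Downie et al. (2022) prove that the values of a general submodular function on sets of size $b$ cannot give a ratio above $b/k$. Our ratio of order $b^2/k$ therefore depends on the form of $f$.

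**Approximate inclusion–exclusion.** Linial and Nisan (1990) proved that, for $b\le\sqrt k$, the exact sizes of all intersections of at most $b$ out of $k$ sets determine the size of their union within a factor $\Theta(k/b^2)$. They also showed that the factor tends to one for $b\gg\sqrt k$. The tradeoff between $b$ and $\exp(k/b)$ appears in work on approximate degree and weight (Bogdanov and Williamson, 2017; Huang and Viola, 2022). Similar Chebyshev arguments underlie support-size estimation (Wu and Yang, 2019).

These results concern the *value of one given set*, and we borrow their polynomial viewpoint. Selection needs two further ideas. First, the greedy analysis pays an evaluation error at each of $k$ steps; this accumulation is the subject of the erratum in Roy Chaudhuri et al. (2022). We avoid it by making the approximation itself submodular. Second, a set can be hard to evaluate and still be an obvious choice. Our lower bound hides any one of many disjoint solutions behind the same background distribution.

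**Polynomials and margins.** Klivans and Servedio (2008) represent intersections of $k$ large-margin halfspaces by signs of polynomials of degree $O(\log k)$. We need to approximate values. For this we smooth with a Gaussian and expand its density, a device also used by Chandrasekaran et al. (2024).

## 3 NarrowBandit: Greedy Selection with Narrow Pulls

We first describe a meta algorithm that optimizes a surrogate for $f$. We then construct one surrogate for arbitrary dissimilarities and another for Euclidean and kernel instances.

### 3.1 Greedy Search on a Surrogate

We use the following result on best-arm identification.

**Lemma 1 (Even-Dar et al., 2002).** *Given $n$ arms with rewards in $[0,1]$ and $\eta\in(0,1)$, Median Elimination takes $O(n\eta^{-2}\log(1/\delta))$ samples. With probability at least $1-\delta$, it returns an arm whose mean is within $\eta$ of the largest.*

Suppose that, for each $\mathcal M$ with $|\mathcal M|\le k$, a single pull produces a random number $Y_{\mathcal M}\in[-W,W]$, where $W\ge1$.

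> **Algorithm 1: NarrowBandit**
>
> Start with $\mathcal M=\emptyset$ and repeat $k$ times:
> 1. Treat each $i\in\mathcal S\setminus\mathcal M$ as an arm with reward $(W+Y_{\mathcal M\cup\{i\}})/(2W)$.
> 2. Run Median Elimination with tolerance $\nu/(4kW)$ and error probability $\delta/k$.
> 3. Add the returned arm to $\mathcal M$.

**Lemma 2.** *Let $\tilde f$ be monotone and submodular, with $\tilde f(\emptyset)=0$. Suppose $|\mathbb E Y_{\mathcal M}-\tilde f(\mathcal M)|\le\nu/(4k)$ whenever $|\mathcal M|\le k$. Then Algorithm 1 makes $O(W^2k^3n\nu^{-2}\log(k/\delta))$ pulls, and with probability at least $1-\delta$,*
$$\tilde f(\mathcal M_{ALG})\ge(1-1/e)\tilde f(\mathcal M^*)-\nu .$$

*Proof.* The count follows from Lemma 1. With probability at least $1-\delta$, all $k$ calls succeed. Each chosen arm then has marginal gain within $\nu/(2k)+2\cdot\nu/(4k)=\nu/k$ of the best. Let $\Gamma_u$ be $\tilde f(\mathcal M^*)-\tilde f(\mathcal M)$ after $u$ iterations. By monotonicity and submodularity, the best gain is at least $\Gamma_u/k$ (Nemhauser et al., 1978). Hence $\Gamma_{u+1}\le(1-1/k)\Gamma_u+\nu/k$, and so $\Gamma_k\le\Gamma_0/e+\nu$. ∎

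The difference between $\tilde f$ and $f$ does not enter this recursion, so it is not multiplied by $k$.

### 3.2 A Submodular Inclusion–Exclusion Formula

We need a polynomial that falls away from its endpoint as quickly as a Chebyshev polynomial does, without oscillating.

**Lemma 3.** *Let $m,r$ be positive integers and $\ell=r(4m-2)$. There is a polynomial $P(y)=\sum_{a=1}^{\ell}p_ay^a$, convex and nondecreasing on $[0,1]$, such that*
$$P(1)=1,\qquad P(1-z)\le(1+m^2z/7)^{-r}\ \text{ for }z\in[0,1],\qquad \sum_a|p_a|\le3\cdot7^{\ell}.$$

The proof is in Appendix A. The following pull extrapolates from the best similarity seen in small random parts of $\mathcal M$. It has one more integer parameter, $1\le h\le k$.

> **Algorithm 2: Pull for an arbitrary dissimilarity**
>
> 1. Place the elements of $\mathcal M$ in distinct slots among $k$ slots.
> 2. Draw $j\sim\mathbf q$, and draw $\ell h$ slots independently and uniformly.
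> 3. Set $z_u=Z_{ji}$ if the $u$-th drawn slot holds $i$, and $z_u=0$ if it is empty.
> 4. Return $Y_{\mathcal M}=\sum_{a=1}^{\ell}p_a\max_{u\le ah}z_u$.

**Theorem 4 (Guarantee for arbitrary dissimilarities).** *Let*
$$\gamma=1-\Big(1+\frac{m^2h}{14k}\Big)^{-r}.$$
*With Algorithm 2, NarrowBandit makes $O(49^{\ell}k^3n\nu^{-2}\log(k/\delta))$ pulls of width $\ell h$. With probability at least $1-\delta$,*
$$f(\mathcal M_{ALG})\ge(1-1/e)\,\gamma\,f(\mathcal M^*)-\nu .$$

*Proof.* For $x\ge0$, let $y(x)=\max\{1-x/k,0\}^h$ and $\psi(x)=1-P(y(x))$. The function $y$ is convex and nonincreasing, and $P$ is convex and nondecreasing. So $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi\le1$. Moreover,
$$1-y(1)\ge 1-e^{-h/k}\ge \frac h{h+k}\ge\frac h{2k},$$
so Lemma 3 gives $\psi(1)\ge\gamma$.

Let $x_{j,\theta}(\mathcal M)=|\{i\in\mathcal M:Z_{ji}>\theta\}|$, and define
$$\tilde f(\mathcal M)=\mathbb E_j\int_0^1\psi\big(x_{j,\theta}(\mathcal M)\big)\,d\theta .$$
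A concave nondecreasing function of a count is monotone and submodular, and hence so is $\tilde f$. (It is an ordered weighted average in the sense of Skowron et al., 2016.) Replacing $\psi(x)$ by $\mathbf 1[x\ge1]$ in the definition gives $f$. Therefore
$$\gamma f\le\tilde f\le f. \tag{2}$$

Fix $j$ and $\theta\ge0$, and write $x=x_{j,\theta}(\mathcal M)$. The event $\max_{u\le ah}z_u>\theta$ has probability $1-y(x)^a$. Since $\sum_ap_a=1$,
$$\sum_ap_a\big(1-y(x)^a\big)=\psi(x).$$
Integrating over $\theta$ and $j$ gives $\mathbb EY_{\mathcal M}=\tilde f(\mathcal M)$. Also $|Y_{\mathcal M}|\le3\cdot7^\ell$. Lemma 2 and (2) complete the proof. ∎

### 3.3 Euclidean Distances and Kernels

Call an instance *$B$-Hilbertian*, for $B\ge1$, if
$$Z_{ji}=\langle\mathbf v_j,\mathbf u_i\rangle,\qquad\|\mathbf u_i\|\le1,\qquad\|\mathbf v_j\|\le B$$
for some vectors in a Hilbert space, and the algorithm can compute the products $\langle\mathbf u_i,\mathbf u_{i'}\rangle$. These products involve no target. A positive semidefinite kernel with values in $[0,1]$ gives $B=1$.

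Next suppose that $d$ is defined on all pairs from $\mathcal S\cup\mathcal T$, is at most one, and has the form $d(x,x')=\|\varphi_x-\varphi_{x'}\|^2$ for vectors $\varphi_x$ in a Hilbert space. This covers the normalized Euclidean, squared Euclidean, $\ell_1$ and cosine distances (Schoenberg, 1938). Translate so that $\varphi_{i_0}=0$ for one source $i_0$. Then $1-d(j,i)$ is the inner product of
$$\Big(\sqrt2\,\varphi_j,\ \tfrac{1-2\|\varphi_j\|^2}{\sqrt2},\ \tfrac1{\sqrt2}\Big)\quad\text{and}\quad\Big(\sqrt2\,\varphi_i,\ \tfrac1{\sqrt2},\ \tfrac{1-2\|\varphi_i\|^2}{\sqrt2}\Big).$$
Both vectors have squared norm at most $3$. Inner products of source vectors are determined by distances between sources. After rescaling the vectors, such an instance is $3$-Hilbertian.

For these instances, weaker feedback is enough. A *one-bit comparison* of $j$ with $i$ returns an independent Bernoulli variable with mean $Z_{ji}$. Repeated comparisons count towards the width. An exact comparison can simulate a one-bit comparison.

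Set
$$\Lambda=\log(k+1),\qquad\lambda=\frac{4\Lambda}{\nu},\qquad\sigma^2=\frac{\nu^2}{8\Lambda},\qquad b=\Big\lceil\frac{4eB^2}{\sigma^2}\Big\rceil,$$
and let $F_{\mathcal M}(x)=\lambda^{-1}\log\big(1+\sum_{i\in\mathcal M}e^{\lambda x_i}\big)$. Let $X=(X_i)$ be a centered Gaussian vector with covariances $\langle\mathbf u_i,\mathbf u_{i'}\rangle$. For a tuple $\mathbf a=(a_1,\dots,a_p)$ of positive integers, write
$$|\mathbf a|=\sum_u a_u,\qquad c_{\mathbf a}=\frac{(-1)^{p-1}\lambda^{|\mathbf a|-1}}{p\,a_1!\cdots a_p!}.$$
There are $2^b-1$ nonempty tuples with $|\mathbf a|\le b$.

> **Algorithm 3: Pull for a Hilbertian instance**
>
> 1. Draw $(X_i)_{i\in\mathcal M}$. Let $\pi$ be the distribution on $\mathcal M\cup\{\star\}$ with weight proportional to $e^{\lambda\sigma X_i}$ on $i$, and to $1$ on the dummy element $\star$.
> 2. Draw a uniform tuple $\mathbf a=(a_1,\dots,a_p)$ with $1\le|\mathbf a|\le b$. Draw $i_1,\dots,i_p$ independently from $\pi$.
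> 3. Draw $j\sim\mathbf q$. For each $u$, make $a_u$ one-bit comparisons of $j$ with $i_u$, where $\star$ always gives $0$. Let $\chi$ be the product of all the bits.
> 4. Return $Y_{\mathcal M}=\min\{F_{\mathcal M}(\sigma X),(2\lambda)^b\}+(2^b-1)\,c_{\mathbf a}\,\chi$.

**Theorem 5 (Logarithmic width).** *On a $B$-Hilbertian instance, NarrowBandit with Algorithm 3, run with $\nu/2$ in place of $\nu$ in Algorithm 1, satisfies (1) with $\epsilon=0$. Its pulls have width $b=O(B^2\nu^{-2}\log k)$ and use only one-bit comparisons. Their number is*
$$O\big((2\lambda)^{2b}k^3n\nu^{-2}\log(k/\delta)\big),$$
*which is $n\,k^{O(\log\log k)}$ for fixed $B,\nu,\delta$ and large $k$.*

*Proof.* Write $Z_j=(Z_{ji})_i$, and define $\tilde f(\mathcal M)=\mathbb E_{j,X}F_{\mathcal M}(Z_j+\sigma X)$. For each $x$, the function $\mathcal M\mapsto F_{\mathcal M}(x)$ is a concave increasing function of a sum of positive weights. So $\tilde f$ is monotone and submodular, and $\tilde f(\emptyset)=0$. Fix a nonempty $\mathcal M$ with $|\mathcal M|\le k$, and write $F=F_{\mathcal M}$.

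*Step 1: $\tilde f$ is close to $f$.* By Jensen's inequality,
$$0\le\mathbb EF(\sigma X)\le\lambda^{-1}\log\big(1+ke^{\lambda^2\sigma^2/2}\big)\le\frac\Lambda\lambda+\frac{\lambda\sigma^2}2=\frac\nu2 .$$
If $i^*$ maximizes $Z_{ji}$ over $\mathcal M$, then
$$Z_{ji^*}+\sigma X_{i^*}\le F(Z_j+\sigma X)\le Z_{ji^*}+F(\sigma X).$$
Taking expectations gives
$$f(\mathcal M)\le\tilde f(\mathcal M)\le f(\mathcal M)+\nu/2. \tag{3}$$

*Step 2: a rapidly converging series.* Realize $X_i=\langle\boldsymbol\xi,\mathbf u_i\rangle$, where $\boldsymbol\xi$ is a standard Gaussian vector in the span of the source vectors. The map $\boldsymbol\xi\mapsto F(\sigma X)$ is $\sigma$-Lipschitz. The Gaussian Poincaré inequality therefore gives
$$\mathbb EF(\sigma X)^2\le\nu^2/4+\sigma^2\le1. \tag{4}$$

Fix $j$, and let $\mathbf v$ be the projection of $\mathbf v_j$ onto this span. Put $G(\tau)=\mathbb E_XF(\tau Z_j+\sigma X)$. Adding $\tau Z_j$ to $\sigma X$ is the same as shifting $\boldsymbol\xi$ by $\tau\mathbf v/\sigma$. Hence
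$$G(\tau)=\mathbb E\Big[F(\sigma X)\exp\Big(\frac{\tau\langle\boldsymbol\xi,\mathbf v\rangle}{\sigma}-\frac{\tau^2\|\mathbf v\|^2}{2\sigma^2}\Big)\Big].$$
For a standard normal $\zeta$, the Hermite expansion $e^{s\zeta-s^2/2}=\sum_m s^m\mathrm{He}_m(\zeta)/m!$ converges in $L^2$, and $\mathbb E\,\mathrm{He}_m(\zeta)^2=m!$. Apply it with $s=\tau\|\mathbf v\|/\sigma$. By Cauchy–Schwarz and (4), $G(\tau)=\sum_{m\ge0}G_m\tau^m$ for all $\tau$, and for $m\ge1$,
$$|G_m|\le\frac{(B/\sigma)^m}{\sqrt{m!}}\le\Big(\frac{eB^2}{\sigma^2m}\Big)^{m/2}.$$
For $m\ge b$, the last expression is at most $2^{-m}$. Thus
$$\Big|G(1)-\sum_{m=0}^bG_m\Big|\le2^{-b}. \tag{5}$$

*Step 3: the pull estimates the truncated series.* Put $Z_{j\star}=0$ and $\mu_a=\sum_i\pi_iZ_{ji}^a\in[0,1]$. Then
$$F(\tau Z_j+\sigma X)=F(\sigma X)+\frac1\lambda\log\Big(1+\sum_{a\ge1}\frac{(\lambda\tau)^a\mu_a}{a!}\Big).$$
Expanding the logarithm shows that, for $m\ge1$, the Taylor coefficient of $\tau^m$ is $\sum_{|\mathbf a|=m}c_{\mathbf a}\prod_u\mu_{a_u}$.

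The same formula, with a different $\pi$, holds at every real base point $\tau$. So each derivative of positive order is bounded uniformly in $X$ and $\tau$, and we may differentiate under the expectation. This gives
$$G_0=\mathbb EF(\sigma X),\qquad G_m=\sum_{|\mathbf a|=m}c_{\mathbf a}\,\mathbb E_X\prod_u\mu_{a_u}\quad(m\ge1).$$
Given $j$, $X$ and $\mathbf a$, the product $\chi$ has mean $\prod_u\mu_{a_u}$. Given $j$, the second term of $Y_{\mathcal M}$ therefore has mean $\sum_{m=1}^bG_m$. By (4), the first term has mean within $(2\lambda)^{-b}\le2^{-b}$ of $G_0$. Using (5) and averaging over $j$,
$$|\mathbb EY_{\mathcal M}-\tilde f(\mathcal M)|\le2^{1-b}\le\frac{\nu}{8k}.$$
The last inequality holds because $b\log2\ge60\Lambda/\nu^2\ge\log(16k/\nu)$.

Finally, $|Y_{\mathcal M}|\le2(2\lambda)^b$. Apply Lemma 2 with $\nu/2$, and then (3). ∎

## 4 Lower Bounds

### 4.1 Metric Dissimilarities

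We make one group of $k$ sources valuable by adding targets that are each close to exactly one member of the group. To a narrow pull, this addition looks like a derivative at zero. We cancel it with a numerical differentiation formula of small total weight.

For integers $1\le\ell\le b$, put $\varepsilon_\ell=2^{-\ell}$ if $\ell<b$, and $\varepsilon_b=0$.

**Lemma 6.** *There are nodes $t_1,\dots,t_\ell\in(0,1]$ and real weights $w_1,\dots,w_\ell$, with $A=\sum_a|w_a|\le22b\ell$, that have the following property. Let $H(t)$ be the expectation of a fixed $[-1,1]$-valued function of $b$ independent Bernoulli$(t)$ variables, and suppose $H(0)=0$. Then*
$$\Big|H'(0)-\sum_{a=1}^\ell w_aH(t_a)\Big|\le A\,\varepsilon_\ell .$$

The proof is in Appendix B.

**Theorem 7 (Limit of narrow pulls).** *Let $1\le\ell\le b$ and $44b\ell\le k\le n$. For every algorithm that makes at most $N$ pulls of width $b$, there is an instance in which $d$ is a metric, $f(\mathcal M^*)\ge1/4$, and*
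$$\mathbb Ef(\mathcal M_{ALG})\le\Big(\frac{44b\ell}{k}+\frac1{\lfloor n/k\rfloor}+N\varepsilon_\ell\Big)f(\mathcal M^*).$$
*This holds even if the algorithm knows all distances between sources and may interleave the comparisons of different pulls.*

*Proof.* Let $\mathcal T=\{0,1\}^{\mathcal S}$ and $d(j,i)=1-j_i/2$, so that $Z_{ji}=j_i/2$. Put all other pairs of distinct points at distance one. Every nonzero distance is $1/2$ or $1$, so $d$ is a metric. Choose $L=\lfloor n/k\rfloor$ disjoint groups $\mathcal G_1,\dots,\mathcal G_L$ of $k$ sources each. Coordinates outside the groups will always be zero.

*The distributions.* For $t\in[0,1]$, define a distribution $R_t$ on $\mathcal T$ as follows. Draw independent fair bits $\omega_1,\dots,\omega_L$. Given these bits, draw the coordinates independently, with $j_i\sim\mathrm{Bernoulli}(t\omega_g)$ for $i\in\mathcal G_g$. Let $R_t^{g,s}$ be $R_t$ conditioned on $\omega_g=s$, so that $R_t=(R_t^{g,0}+R_t^{g,1})/2$.

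Let $U_g$ be uniform on the unit vectors $e_i$ with $i\in\mathcal G_g$, and let $U_0$ be the point mass at the zero vector. Take $t_a$, $w_a$ and $A$ from Lemma 6, and put $\rho=2A/k\le44b\ell/k\le1$. Set $s_a=0$ if $w_a>0$, and $s_a=1$ otherwise. Define the probability distributions
$$\mathbf q_0=\frac{U_0+\frac2k\sum_a|w_a|R_{t_a}}{1+\rho},\qquad\mathbf q_g=\frac{U_g+\frac2k\sum_a|w_a|R_{t_a}^{g,s_a}}{1+\rho}\quad(1\le g\le L).$$
Since $2|w_a|(R_{t_a}^{g,s_a}-R_{t_a})=-w_a(R_{t_a}^{g,1}-R_{t_a}^{g,0})$, we have
$$(1+\rho)(\mathbf q_g-\mathbf q_0)=U_g-U_0-\frac1k\sum_aw_a\big(R_{t_a}^{g,1}-R_{t_a}^{g,0}\big). \tag{6}$$

*One pull.* Let $\mathcal E\subseteq\mathcal T$ be an event decided by a decision tree that reads at most $b$ coordinates. Put
$$H(t)=R_t^{g,1}(\mathcal E)-R_t^{g,0}(\mathcal E).$$
Given $\omega$, the tree can be simulated with $b$ independent Bernoulli$(t)$ coins: use the next coin whenever it reads a new coordinate in a group whose bit is one. Averaging over the bits other than $\omega_g$ and subtracting shows that $H$ has the form required in Lemma 6. Also $H(0)=0$.

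Given $\omega$, the derivative at $t=0$ of the probability of $\mathcal E$ is
$$\sum_{g'}\omega_{g'}\sum_{i\in\mathcal G_{g'}}\big(\mathbf 1_{\mathcal E}(e_i)-\mathbf 1_{\mathcal E}(0)\big).$$
The terms with $g'\ne g$ cancel in $H'(0)$, which leaves $H'(0)=k\,(U_g(\mathcal E)-U_0(\mathcal E))$. Lemma 6 and (6) now give
$$|\mathbf q_g(\mathcal E)-\mathbf q_0(\mathcal E)|\le A\varepsilon_\ell/k\le\varepsilon_\ell. \tag{7}$$

*All pulls.* Put $V_g=|\mathcal M_{ALG}\cap\mathcal G_g|/k\in[0,1]$. Since $\sum_gV_g\le1$, some $g$ satisfies $\mathbb E_{\mathbf q_0}V_g\le1/L$. Change the laws of the $N$ independent targets from $\mathbf q_0$ to $\mathbf q_g$, one target at a time. Once the other targets and the algorithm's random choices are fixed, $V_g$ is computed from the remaining target by a decision tree of depth at most $b$. Applying (7) to the events $\{V_g>\theta\}$ shows that each change moves $\mathbb EV_g$ by at most $\varepsilon_\ell$. Hence
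$$\mathbb E_{\mathbf q_g}V_g\le1/L+N\varepsilon_\ell.$$

Under $\mathbf q_g$, we have
$$f(\mathcal M^*)\ge f(\mathcal G_g)\ge\frac1{2(1+\rho)}\ge\frac14,\qquad f(\mathcal M_{ALG})\le\frac{V_g+\rho}{2(1+\rho)} .$$
So $f(\mathcal M_{ALG})\le(V_g+\rho)f(\mathcal M^*)$, and taking expectations proves the theorem. ∎

The bound does not rely on hiding $\mathbf q$. One may instead take a large finite target set with known uniform weights, whose similarity vectors are drawn independently from $\mathbf q_g$. An algorithm that examines $N$ of these targets, with at most $b$ comparisons each, faces the experiment above. The objective converges to the one above as $|\mathcal T|\to\infty$.

### 4.2 The Optimal Tradeoff

**Corollary 8 (Width threshold).** *Let $\epsilon,\nu,\delta\in(0,1/20]$ and $r=\lceil\log_2(1/\epsilon)\rceil$.*

*(a) If $22r\sqrt k\le b\le k$, then NarrowBandit attains (1) with $e^{O(r^2k/b)}\,k^3n\nu^{-2}\log(k/\delta)$ pulls of width $b$.*

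*(b) Let $n\ge9k$. If $1\le b\le\sqrt k/20$, no algorithm attains (1) on all metric instances, whatever its number of pulls. If $\sqrt k/20<b\le k/400$, then attaining (1) requires $N\ge2^{\lfloor k/(400b)\rfloor}/9$.*

*Proof.* (a) Take $m=\lceil112rk/b\rceil\le113rk/b$. Then $4mr\le452r^2k/b\le b$. So $h=\lfloor b/(4mr)\rfloor$ satisfies $1\le h\le k$ and $h\ge b/(8mr)$. It follows that $m^2h\ge mb/(8r)\ge14k$, and hence $\gamma\ge1-2^{-r}\ge1-\epsilon$. Apply Theorem 4, noting that $\ell\le 4mr\le452r^2k/b$ and $\ell h\le b$.

(b) If $f(\mathcal M^*)\ge1/4$, then (1) implies an expected ratio of at least $(1-\delta)(1-1/e-\epsilon-4\nu)>1/3$. Apply Theorem 7 with $\ell=b$ in the first case, and with $\ell=\lfloor k/(400b)\rfloor<b$ in the second. In both cases $44b\ell/k<1/9$ and $1/\lfloor n/k\rfloor\le1/9$. So $N\varepsilon_\ell>1/9$, which gives both claims. ∎

In particular, for fixed $\epsilon,\nu,\delta$ and $9k\le n\le\mathrm{poly}(k)$, the width needed with polynomially many pulls is of order $k/\log k$.

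Let $\alpha(b,N)$ be the best value of $\mathbb Ef(\mathcal M_{ALG})/f(\mathcal M^*)$ that $N$ pulls of width $b$ can guarantee, over instances with $n$ sources and $f(\mathcal M^*)\ge1/4$. Some lower bound on the optimum is needed here, since otherwise all sampled similarities may be zero.

**Corollary 9 (Optimal ratio).** *There is an absolute constant $C$ such that, for $1\le b\le k\le n$ and $N\ge Cn^{14}$,*
$$\alpha(b,N)=\Theta\Big(\min\Big\{1,\ \frac kn+\frac{b\min\{b,\log N\}}k\Big\}\Big).$$

*Proof.* For the upper bound, put $\ell=\min\{b,\lceil\log_2(Nk)\rceil\}$, so that $N\varepsilon_\ell\le1/k$. If $44b\ell\le k$, apply Theorem 7. Otherwise the claimed bound is of constant order and holds trivially.

For the lower bound, it suffices to attain each of the two terms separately. A uniformly random $k$-set contains any given target's best source with probability $k/n$, so it attains ratio $k/n$. If $b=1$, some single source has value at least $f(\mathcal M^*)/k$, and Lemma 1 with tolerance $1/(8k)$ gives ratio $\Omega(1/k)$.

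Let $b\ge2$, and put $u=\min\{b,\frac18\log N\}$, which is at least $2$ for large $C$. In Theorem 4, take $r=1$, $m=\lfloor(u+2)/4\rfloor$ and $h=\lfloor b/\ell\rfloor$, where $\ell=4m-2\le u$. Then $m\ge u/8$ and $h\ge b/(8m)$. Hence $m^2h\ge ub/64$ and $\gamma=\Omega(\min\{1,ub/k\})$. With $\nu=\gamma/20$ and $\delta=1/4$, the expected ratio is $\Omega(\gamma)$. Since $49^\ell\le\sqrt N$ and $\nu=\Omega(1/k)$, the number of pulls is $O(\sqrt N\,n^7)$. This is at most $N$ for large $C$. ∎

### 4.3 Kernels with One-Bit Comparisons

**Theorem 10 (Logarithmic width is necessary).** *Let $\eta\in(0,1/2]$, $k\ge2/\eta$ and $b\le\log k/(8\log(51/\eta))$. Consider any algorithm that uses pulls of width $b$ with one-bit comparisons, with any finite number of pulls. There is a positive semidefinite kernel instance with $f(\mathcal M^*)\ge1/2$ and $\mathbb Ef(\mathcal M_{ALG})\le2\eta$.*

*Proof.* Let $n=\lceil k/\eta\rceil\le k^2$ and $D=\lceil4\eta^{-1}\log n\rceil\le9\eta^{-1}\log k$. Hoeffding's inequality for random sign vectors, with a union bound, gives unit vectors $x_1,\dots,x_n\in\mathbb R^D$ such that $\langle x_i,x_{i'}\rangle^2\le\eta$ for $i\ne i'$. Use them both as sources and as targets, with the kernel $Z_{ji}=\langle x_j,x_i\rangle^2$.

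Let $\mathcal V$ be the space of polynomials of degree at most $2b$ on $\mathbb R^D$. With $\theta=\eta/50$,
$$\dim\mathcal V=\binom{D+2b}{2b}\le(1+\theta)^D(1+1/\theta)^{2b}\le k^{0.18}\,k^{0.25}\le k/2 .$$
Consider the polytope
$$\mathcal P=\Big\{w\in[0,1]^n:\ \sum_iw_i\,p(x_i)=\frac kn\sum_ip(x_i)\ \text{ for all }p\in\mathcal V\Big\}.$$
Each $w\in\mathcal P$ sums to $k$, so it defines a target distribution $\mathbf q=w/k$. A vertex of $\mathcal P$ has at most $\dim\mathcal V$ coordinates strictly between $0$ and $1$. It therefore has between $k/2$ and $k$ coordinates equal to one. Selecting those sources shows that $f(\mathcal M^*)\ge1/2$ at every vertex.

Fix the earlier answers and the algorithm's random choices. The probability that a pull returns a given string of bits is a product of at most $b$ factors of the form $Z_{ji}$ or $1-Z_{ji}$. As a function of $x_j$, it lies in $\mathcal V$. Its mean is thus the same for all $w\in\mathcal P$. Consequently, the law of $\mathcal M_{ALG}$ is the same for all $w\in\mathcal P$.

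The constant vector $k/n$ lies in $\mathcal P$, so it is the mean of a random vertex $w$. For every $\mathcal M$, we have $f(\mathcal M)\le\eta+\frac1k\sum_{i\in\mathcal M}w_i$. Since $\mathcal M_{ALG}$ is independent of the random vertex, its expected value is at most $\eta+k/n\le2\eta$. Some vertex therefore gives the required instance. ∎

## 5 Conclusion and Future Work

A sampled target need not be compared with all current prototypes. For arbitrary dissimilarities, and already for metrics, the threshold is $\Theta(\sqrt k)$ comparisons, and Corollary 9 gives the tradeoff with the number of targets. Euclidean and kernel instances are much easier. When $n$ is polynomial in $k$, they need only width $O(\log k)$ with $k^{O(\log\log k)}$ pulls. A general metric needs width $\Omega(k/(\log k\log\log k))$ with that many pulls.

Our results are asymptotic. The constants are large, and we have not evaluated the algorithms empirically. Two questions remain open for Hilbertian instances. The first is whether logarithmic width is possible with polynomially many pulls. The second is whether exact comparisons allow width $o(\log k)$, since Theorem 10 covers only one-bit comparisons.

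## Appendix A. Proof of Lemma 3

We integrate a power of the Fejér kernel twice. Let $T_m$ be the Chebyshev polynomial of degree $m$. For $u=\sin^2\theta\in[0,1]$, put
$$\Phi(u)=\frac{1-T_m(1-2u)}{2m^2u}=\frac{\sin^2m\theta}{m^2\sin^2\theta}=\frac1{m^2}\sum_{a,a'=1}^m\cos\big(2(a-a')\theta\big).$$
This is a polynomial in $u$ of degree $m-1$, and $0\le\Phi(u)\le\min\{1,1/(m^2u)\}$.

For an integer $c$, we have $\cos2c\theta=1-2\sin^2c\theta\ge1-2c^2u$. Also $m^{-2}\sum_{a,a'}(a-a')^2=(m^2-1)/6$. Hence $\Phi(u)\ge1-m^2u/3$. Substituting $v=m^2u$ gives
$$I_1:=\int_0^1u\,\Phi(u)^4\,du\ge m^{-4}\int_0^1v(1-v/3)^4\,dv\ge\frac4{21}m^{-4},$$
$$I_2:=\int_0^1u^2\,\Phi(u)^4\,du\le m^{-6}\int_0^\infty v^2\min\{1,v^{-4}\}\,dv=\frac43m^{-6}.$$

Let $U$ have density $u\Phi(u)^4/I_1$ on $[0,1]$, so that $\mathbb EU=I_2/I_1\le7/m^2$. For $z\in[0,1]$, define
$$\phi(z)=\mathbb E\min\{z/U,1\}=\frac1{I_1}\Big(\int_0^zu\,\Phi(u)^4\,du+z\int_z^1\Phi(u)^4\,du\Big).$$
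The first expression shows that $\phi$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$. The second shows that it is a polynomial of degree at most $4m-2$. By Jensen's inequality,
$$\phi(z)\ge\mathbb E\frac z{z+U}\ge\frac z{z+7/m^2}.$$

Set $P(y)=(1-\phi(1-y))^r$. It is a power of a nonnegative, convex, nondecreasing function, so it is convex and nondecreasing on $[0,1]$. It has degree at most $\ell$, and it satisfies $P(0)=0$, $P(1)=1$ and $P(1-z)\le(1+m^2z/7)^{-r}$.

It remains to bound the coefficients. Since $|P|\le1$ on $[0,1]$, its expansion in the polynomials $T_a^*(y)=T_a(2y-1)$ has coefficients of absolute value at most $2$. The recurrence $T^*_{a+1}=(4y-2)T^*_a-T^*_{a-1}$ shows by induction that the absolute values of the coefficients of $T_a^*$ sum to at most $7^a$. Therefore $\sum_a|p_a|\le2\sum_{a=0}^\ell7^a\le3\cdot7^\ell$. ∎

## Appendix B. Proof of Lemma 6

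Let $\Delta=\ell/(4eb)$, and put $t_a=\Delta\sin^2(a\pi/(2\ell))$ for $0\le a\le\ell$. Let $L_0,\dots,L_\ell$ be the Lagrange basis polynomials for these nodes, and set $w_a=L_a'(0)$. Every polynomial $Q$ of degree at most $\ell$ satisfies
$$Q'(0)=\sum_{a=0}^\ell w_aQ(t_a). \tag{8}$$

We have $w_0=-\sum_{c\ge1}1/t_c$, and for $a\ge1$,
$$w_a=\frac1{t_a}\prod_{c\ne0,a}\frac{t_c}{t_c-t_a}.$$
So $w_a$ has sign $(-1)^{a-1}$ for every $a$. The polynomial $Q(t)=T_\ell(1-2t/\Delta)$ has $Q(t_a)=(-1)^a$ and $Q'(0)=-2\ell^2/\Delta$. Substituting it into (8) gives
$$\sum_{a=0}^\ell|w_a|=2\ell^2/\Delta=8eb\ell\le22b\ell .$$

Now write $H(t)=\sum_{y\in\{0,1\}^b}\beta(y)\,t^{|y|}(1-t)^{b-|y|}=\sum_{c=0}^bH_ct^c$, where $|\beta|\le1$. Comparing coefficients with $(1+2t)^b$ gives $|H_c|\le2^c\binom bc$. For $c>\ell$ and $t\in[0,\Delta]$,
$$|H_ct^c|\le(2eb\Delta/c)^c\le2^{-c}.$$
Thus the truncation $Q(t)=\sum_{c\le\ell}H_ct^c$ differs from $H$ by at most $2^{-\ell}$ on $[0,\Delta]$, and it equals $H$ if $\ell=b$. It also satisfies $Q(0)=0$ and $Q'(0)=H'(0)$. Applying (8) to this $Q$ proves the lemma. ∎
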